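# Low Density Separation and Modal Clustering from Gaussian Graph Cuts of Small Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Gaussian kernel $e^{-|x-y|^2/4t}$ is wide compared with the spacing of $N$ sample points, graph cuts approximate a weighted volume of the boundary. We show that optimal cuts have a different limit in the range $N^{-2/d}/\log N\ll t\ll N^{-2/d}$, where the average weighted degree tends to zero.

Let the density on $\mathbb R^d$, $d\ge2$, be smooth, vanish at infinity, and have nondegenerate critical points wherever it is positive. Consider the minimum cut between labeled high-density cores, or the minimum balanced cut when two cores carry enough mass for the chosen balance. We prove that, up to $o(N)$ points, each side is a union of basins of attraction of modes, and that the cut minimizes the largest density along the boundary. For $d\ge3$, harmonic label propagation recovers the basin of each mode in a labeled core. The results hold with and without degree normalization.

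**keywords:** Clustering, Semi-Supervised Learning, Graph Cuts, Mean Shift

## 1 Introduction

Picture a density with two bumps. One can separate them by a surface that is short and mostly avoids the data. One can ignore length and keep the highest density on the surface as low as possible. Or one can move every point uphill and sort the points by the peak they reach.

The first rule was formalized by Narayanan, Belkin and Niyogi [1]. They proved that the degree-normalized Gaussian cut across a fixed smooth hypersurface converges, after scaling, to the integral of the density over it. They presented this as an amendment to the second rule, which is the literal reading of Low Density Separation [2]: a dense bridge between two clusters should be cut if it is thin enough. They left open the analysis uniformly over balanced partitions, as the step needed to relate graph partitioning to Low Density Separation. The third rule is modal clustering, the target of the mean shift algorithm [3, 4].

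We show that Gaussian graph cuts follow the second and third rules when

$$\frac{N^{-2/d}}{\log N}\ \ll\ t\ \ll\ N^{-2/d}. \tag{1}$$

We treat smooth densities with nondegenerate critical points. The cut is constrained either by labeled high-density cores or by a balance condition matched to two dominant cores. In range (1) a dense bridge within a class survives however thin it is, and the cut runs along the boundaries of the basins. The algorithm estimates neither the density nor its gradient.

The mechanism is as follows. At these bandwidths the cut of a fixed surface is dominated by rare close pairs that straddle it, and an optimal cut avoids these pairs. The remaining cost per unit area grows exponentially fast with the local density. The gain from moving downhill then outweighs the cost of curvature, until the boundary is tangent to the gradient.

## 2 Connections and related work

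### 2.1 Continuum limits of graph cuts

Fixed partitions are studied in [1, 5]. Convergence of optimal cuts to minimizers of a weighted boundary volume was established in [6, 7]. Müller and Penrose [8] proved it for unnormalized weights whenever $Nt^{d/2}\gg\log N$, on bounded domains with density bounded below. Rates appear in [9]. At the scale of the sample spacing, Braides and Piatnitski [10] obtained a perimeter limit for planar Poisson points. We know of no earlier identification of the limiting partition when $Nt^{d/2}\to0$.

### 2.2 Density clustering and semi-supervised learning

We consider the mincut method [11] and the harmonic method [12]. On a fixed finite graph, raising the weights to a large power leads from these methods to spanning-forest cuts, also called watershed cuts [13]. This suggests a connection with single linkage, for which Hartigan [14] and Penrose [15] proved fractional consistency. Those results do not identify a continuum partition.

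Arias-Castro and Qiao [16] relate the cluster tree to the gradient flow. Graph algorithms designed for modal clustering use an explicit drift [17] or hill climbing on degrees [18]. Here the same partition comes from the ordinary cut objective.

### 2.3 Homogenization of random networks

Our graph resembles the Miller–Abrahams resistor network. The idea that percolation governs its conductivity is due to Ambegaokar, Halperin and Langer [19]. Faggionato [20] proved logarithmic asymptotics for stationary media, taking the infinite volume limit first.

We need simultaneous limits in a nonuniform medium, and a bound on the logarithmic derivative of the effective coefficient. We use regularization by a mass term followed by concentration, an idea that goes back to Yurinskii [21]. For linear elliptic equations, homogenization at a scale polynomial in the contrast is proved in [22]. We give a direct argument that also applies to cuts.

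## 3 Summary of the Main Results

Let $p$ be a smooth probability density on $\mathbb R^d$, $d\geq2$, with law $P$. Assume that $p$ tends to zero at infinity and that its critical points in $\{p>0\}$ are nondegenerate.

**Definition 1** *A* cluster *is a connected component of $\{p>h\}$ for some $h>0$. A* mode *is a local maximum in $\{p>0\}$. The* basin *$\mathcal B(m)$ of a mode $m$ is the set of points that converge to $m$ under $\dot x=\nabla p(x)$.*

Basins are open and disjoint. By the stable manifold theorem their union has probability one. A cluster that meets $\mathcal B(m)$ contains $m$.

Let $X=\{x_1,\dots,x_N\}$ be an independent sample from $p$. Fix $\alpha\in\{0,\frac12\}$, and for $i\neq j$ put

$$K_{ij}=e^{-|x_i-x_j|^2/4t},\qquad D_i=\sum_{j\ne i}K_{ij},\qquad W_{ij}=\frac{K_{ij}}{(D_iD_j)^\alpha}.$$

The choice $\alpha=\frac12$ is the normalization of [1]. The cut of $S\subset X$ is the total weight of the edges between $S$ and $X\setminus S$. We consider two problems.

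**(A) Labeled cores.** Let $U_0,U_1$ be disjoint nonempty finite unions of clusters. Let $S_N$ minimize the cut subject to $X\cap U_1\subset S\subset X\setminus U_0$.

**(B) Balanced cut.** Let $S_N$ minimize the cut subject to $bN\le|S|\le(1-b)N$. Assume that some set $\{p>h\}$, $h>0$, has two components $U_0,U_1$ with

$$1-P(U_0\cup U_1)<b<\min\{P(U_0),P(U_1)\}.$$

The algorithm does not know these components. We name the sides so that $S_N$ has at least half of $X\cap U_1$.

We say that $S_N$ *captures* a set $V$ if it contains all but $o(N)$ points of $X\cap V$. We call $V$ *unsplit* if $\min\{|S_N\cap V|,|(X\setminus S_N)\cap V|\}=o(N)$.

**Theorem 1** *Let $t=t_N$ satisfy (1). In both (A) and (B), with probability 1, every sequence of minimizers has the following properties.*

1. *Every basin is unsplit.*
2. *Every cluster that does not meet both $U_0$ and $U_1$ is unsplit.*
3. *$S_N$ captures the basins of the modes in $U_1$, and $X\setminus S_N$ captures those of the modes in $U_0$.*

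*In particular, if $p$ has exactly two modes, the minimum cut converges to the partition into their two basins.*

Part 2 is Low Density Separation. Let $h_*$ be the infimum of the levels $h>0$ at which no component of $\{p>h\}$ meets both cores. Every surface separating the cores has $\sup p\ge h_*$. The minimum cut attains this bound, in the sense that it splits no cluster above level $h_*$.

**Theorem 2** *Let $d\ge3$, let (1) hold, and let $U_0,U_1$ be as in (A). Let $v$ minimize $\sum W_{ij}(v_i-v_j)^2$ subject to $v=k$ on $X\cap U_k$, $k=0,1$. With probability 1, for every mode $m\in U_k$,*

$$\frac1N\sum_{x_i\in\mathcal B(m)}|v_i-k|\to0 .$$

Both theorems follow from a comparison with a continuum energy and an estimate on the weight in that energy.

**Definition 2** *Let $n=N^{1/d}$ and $q=1/(4tn^2)$, so that (1) reads $1\ll q\ll\log N$. For $r\in\{1,2\}$ with $r<d$, let*

$$E(v)=n^{r-d}\sum_{i<j}W_{ij}|v_i-v_j|^r,\qquad \mathcal E(u)=\int s(p)\,|\nabla u|^r\,dx,$$

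*where $s(\lambda)=\lambda^{1-r/d}\sigma(q\lambda^{-2/d})$ and $\sigma$ is the function in Theorem 3.*

**Theorem 3** *There are $\gamma>0$ and $\sigma:(0,\infty)\to(0,\infty)$, depending only on $d,r,\alpha$, with the following property. Let $M\subset\{p>0\}$ be compact, let $q_0>0$, and let $q_0\le q=o(\log N)$. With probability 1, for large $N$ there is a map $\pi$ from a fixed neighborhood of $M$ to $X$, with $|\pi(x)-x|\le N^{-\gamma}$, such that (a)–(c) hold. Here $\bar v=v\circ\pi$, extended by zero.*

*(a) For every $v\in[0,1]^N$ that vanishes outside $M$ and has $E(v)\le N^\gamma$, there is a smooth $u:\mathbb R^d\to[0,1]$, supported within $N^{-\gamma}$ of the support of $v$, with*

$$\mathcal E(u)\le E(v)+N^{-\gamma},\qquad\|u-\bar v\|_1\le N^{-\gamma}.$$

*(b) For each fixed smooth $\phi:\mathbb R^d\to[0,1]$ supported in the interior of $M$, and $N$ large, there is $v^\phi\in[0,1]^N$ with*

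$$E(v^\phi)\le\mathcal E(\phi)+N^{-\gamma},\qquad\|\bar v^\phi-\phi\|_1\le N^{-\gamma}.$$

*Moreover $v^\phi_i=\phi(x_i)$ whenever $\phi$ is constant on $B(x_i,N^{-\gamma})$.*

*(c) For each bounded smooth domain $H$, $\ N^{-1}\sum_{x_i\in H}v_i-\int_H\bar v\,p\to0$, uniformly over the $v$ in (a).*

**Theorem 4** *For $q\ge q_0$ we have $e^{-Cq}\le\sigma(q)\le C$. For every compact interval $I\subset(0,\infty)$ and all large $q$, there is a positive Lipschitz function $g$ on $I$ with*

$$cq\le(\log g)'\le q^C,\qquad|\log g-\log s|\le e^{-cq^2}.$$

Here and below, $c$ and $C$ are positive constants independent of $N$ and $q$.

## 4 Proofs

### 4.1 Theorems 1 and 2

We assume Theorems 3 and 4, and apply them along a sequence of compact sets exhausting $\{p>0\}$. In the proofs of Theorems 1 and 2 we replace $s$ by $g$ in $\mathcal E$. For bounded energies, the errors in Theorem 3 are then $O(\eta)$, where $\eta=N^{-\gamma}+e^{-cq^2}$. By (1), $e^{Cq}\eta\to0$ for every $C$.

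Given $v\in[0,1]^N$ and $\phi$, put $z=\min(v,v^\phi)$. Convexity of $|\cdot|^r$ gives

$$E(z)+E(\max(v,v^\phi))\le E(v)+E(v^\phi). \tag{2}$$

Call $v$ *stable against $\phi$* if $E(\max(v,v^\phi))\ge E(v)$. In that case $E(z)\le E(v^\phi)$, and Theorem 3(a), applied to $z$, gives $u$ with

$$\mathcal E(u)\le\mathcal E(\phi)+C\eta,\qquad\|u-\bar z\|_1\le\eta,\qquad\|(u-\phi)_+\|_1\le2\eta. \tag{3}$$

Fix a mode $m$. Choose $h_0<h_1<p(m)$ close to $p(m)$. The corresponding clusters $H_0\supset H_1$ around $m$ are then smooth balls whose closures contain no other critical point. If $m$ lies in a core, take $\overline{H_0}$ inside it.

Under the flow of $\nabla p/\sqrt{1+|\nabla p|^2}$, each trajectory in $\mathcal B(m)\setminus\{m\}$ crosses $\partial H_0$ once, transversally. Let $\psi$ be the signed time since this crossing, with $\psi(m)=+\infty$. Away from $m$ it is smooth and satisfies $\nabla\psi\cdot\nabla p\ge1$. The compact sets $G_\tau=\{\psi\ge-\tau\}$, $\tau>1$, exhaust $\mathcal B(m)$.

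**Proof of Theorem 2.** By symmetry take $m\in U_1$. Choose a smooth nondecreasing $\Phi:\mathbb R\to[0,1]$ such that:

- $\Phi$ vanishes up to $-\tau-1$ and is convex near that point;
- $\Phi'>0$ on $(-\tau-1,0]$ and $\Phi(-\tau)\ge1-1/\tau$;
- $\Phi$ is constant on $[1,\infty)$.

Then $\Phi''\ge-C\Phi'$ on $(-\infty,0]$. Let $\phi=\Phi(\psi)$, extended by zero, and let $F=g(p)\nabla\phi$. We have $|\operatorname{div}F|\le q^C$. On $R=\{-\tau-1<\psi\le0\}$, for large $q$,

$$\operatorname{div}F=g(p)\Big[\Phi''|\nabla\psi|^2+\Phi'\Delta\psi+\Phi'\,(\log g)'(p)\,\nabla p\cdot\nabla\psi\Big]\ge e^{-Cq}\,\Phi'(\psi).$$

The minimizer $v$ takes values in $[0,1]$. It is stable against $\phi$, since $\mathcal B(m)$ misses $U_0$. By (3) and convexity,

$$C\eta\ge\mathcal E(u)-\mathcal E(\phi)\ge2\int(\phi-u)\operatorname{div}F.$$

On $H_0$ we have $\bar z=\bar v^\phi$, so $\int_{H_0}|u-\phi|\le2\eta$. Hence $\int_R(\phi-u)_+\Phi'(\psi)\le e^{Cq}\eta\to0$. Since $\Phi'(\psi)>0$ on $R$, it follows that $\bar z\to\phi$ in $L^1$.

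Now $v\ge z$, so Theorem 3(c) gives $N^{-1}\sum_{x_i\in G_\tau}(1-v_i)\le1/\tau+o(1)$. Let $\tau\to\infty$. ∎

For the rest of this subsection $r=1$ and $v=\mathbf 1_S$, where $S=S_N$. Suppose $\bar z$ takes only the values $0,1$ on a bounded connected smooth domain $H$, and has mean $\mu$ there. The Poincaré inequality gives

$$\mu(1-\mu)\le C_H\Big(\int_H|\nabla u|+\|u-\bar z\|_1\Big). \tag{4}$$

**Lemma 1** *Suppose $S$ contains at least half of $X\cap H_1$, and $\mathbf 1_S$ is eventually stable against each $\phi$ compactly supported in $\mathcal B(m)$. Then $S$ captures $\mathcal B(m)$. This also holds along subsequences.*

**Proof.** Let $\phi$ be a smooth nondecreasing function of $\psi$, equal to $1$ on $G_\tau$ and to $0$ outside $G_{\tau+1}$. Let $\nu=\nabla\psi/|\nabla\psi|$. On $G_{\tau+2}\setminus H_1$ the product $\nu\cdot\nabla p$ has a positive lower bound. So we can fix $\kappa>0$ with $\operatorname{div}\nu+\kappa\,\nu\cdot\nabla p\ge1$ there.

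Let $\chi\in[0,1]$ be smooth, zero near $m$ and one outside $H_1$. On $G_{\tau+2}$ define the Lipschitz field

$$F=\begin{cases}g(p)\,\nu&\text{outside }H_0,\\ \chi\,g(h_0)\,e^{\kappa(p-h_0)}\,\nu&\text{in }H_0.\end{cases}$$

For large $q$, Theorem 4 gives:

- everywhere, $|F|\le g(p)$, $\ F\cdot\nabla\phi=g(p)|\nabla\phi|$ and $|\operatorname{div}F|\le q^C$;
- outside $H_1$, $\ \operatorname{div}F\ge e^{-Cq}$;
- in $H_1$, $\ |\operatorname{div}F|\le Cg(h_0)$ and $g(p)-|F|\ge g(h_1)/2$.

Integrate $g(p)|\nabla u|\ge F\cdot\nabla u+(g(p)-|F|)|\nabla u|$ and use (3). This gives

$$C\eta\ge\int(\phi-u)\operatorname{div}F+\frac{g(h_1)}2\int_{H_1}|\nabla u|.$$

By Theorem 3(c), the mean of $\bar z$ on $H_1$ is bounded away from zero. Thus (4) yields $\int_{H_1}(1-u)\le C(\int_{H_1}|\nabla u|+\eta)$. Since $g(h_0)/g(h_1)\to0$, the contribution of $H_1$ to the first integral is absorbed by the second. We obtain

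$$e^{-Cq}\int_{H_1^c}(\phi-u)_++\frac{g(h_1)}4\int_{H_1}|\nabla u|\le q^C\eta .$$

Therefore $\bar z\to\phi$ in $L^1$, and $S$ captures $G_\tau$ by Theorem 3(c). Let $\tau\to\infty$. ∎

For a component $V$ of $\{p>h\}$ and small $\delta>0$, let $\phi_{V,\delta}\in[0,1]$ be smooth, compactly supported in $V$, and equal to $1$ on $V\cap\{p\ge h+\delta\}$. Then

$$E(v^{\phi_{V,\delta}})\le C_\delta\,g(h+\delta). \tag{5}$$

**Lemma 2** *If for each small $\delta$ we eventually have $E(\min(\mathbf 1_S,v^{\phi_{V,\delta}}))\le C_\delta\, g(h+\delta)$, then $V$ is unsplit.*

**Proof.** Let $H$ be a connected smooth domain with closure in $V$. Choose $\delta$ so that $p\ge h+2\delta$ on $H$. Theorem 3(a) gives $u$ with $\int_H|\nabla u|\le Cg(h+\delta)/g(h+2\delta)\to0$. By (4) and Theorem 3(c), $H$ is unsplit. Such domains exhaust $V$. ∎

**Proof of Theorem 1.** We use the coarea identity $E(v)=\int_0^1E(\mathbf 1_{\{v>y\}})\,dy$.

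First, $S$ captures $U_1$ and its complement captures $U_0$. In (A) this is the constraint. In (B), for small $\delta$ and large $N$, all the sets $\{v^{\phi_{U_1,\delta}}>y\}$, $0<y<1$, are balanced. So $E(\mathbf 1_S)\le C_\delta g(h+\delta)$ by (5). By (2), (5) and Lemma 2, both cores are unsplit. They lie on opposite sides because $P(U_0\cup U_1)>1-b$.

In both problems, for large $N$, adding to $S$ any set of points outside $U_0$ therefore preserves the constraints. By coarea, $\mathbf 1_S$ is stable against each $\phi$ compactly supported in a cluster or basin that misses $U_0$. The same holds for $X\setminus S$ with $U_1$ in place of $U_0$.

Part 2 now follows from (2), (5) and Lemma 2. Part 3 follows from Lemma 1. If a mode lies in neither core, its basin misses both, and we apply Lemma 1 to whichever side has half of $X\cap H_1$. This proves part 1. ∎

**Remark.** Theorem 1 fails if $tN^{2/d}$ is a fixed positive number. Take a bimodal Gaussian mixture in (A), with $U_1$ a small cluster around one mode. A bump function around $U_1$ gives $E(\mathbf 1_S)\le C\operatorname{diam}(U_1)^{d-1}+o(1)$. A cutoff $\phi$ of a large ball has arbitrarily small $\mathcal E(\phi)$. So (2) makes $E(z)$ as small as we wish. If part 3 held, then Theorem 3 and (4), on a fixed ball meeting both basins, would give $E(z)\ge c$ with $c$ independent of $U_1$ and $\phi$.

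### 4.2 Theorem 3

We first take $X$ to be a Poisson process of intensity $n^d\lambda(x)$ on a flat torus $\mathbb T$ of side $A$, with $K_{ij}=e^{-qn^2|x_i-x_j|^2}$. Here $n$ is any large real number and $q_0\le q\le c_0\log n$, with $c_0$ small. Constants may depend on $q_0$ and on bounds for $A^{\pm1}$, $\lambda^{\pm1}$ and the Lipschitz constant of $\lambda$.

The symbol $\Lambda$ denotes a power of $\log n$ that may change from line to line. The abbreviation w.o.p. means with probability $1-O(n^{-k})$ for every $k$. An unmarked norm is that of $L^r(\mathbb T)$. Set

$$\rho_0=\frac{\log^3n}{n},\quad\rho=\frac{\log^4n}{n},\quad\epsilon=n^{-1/(300d)},\quad(\ell_1,\ell_2,\ell_3,\ell_4)=(\epsilon^{48},\epsilon^{46},\epsilon^{30},\epsilon^{3}).$$

**Truncation.** W.o.p. every ball of radius $(\log n)/n$ contains at least two points, and every ball of radius $\rho$ contains at most $\Lambda_1=(\log n)^{4d+1}$. In particular $D_i\ge e^{-q\log^2n}$.

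Define $\hat D,\hat W,\hat E$ by deleting all edges longer than $\rho_0$. Always $\hat W_{ij}\le1$. A deleted edge has $K_{ij}\le e^{-q\log^6n}$, and for $\alpha=\frac12$ we have $W_{ij}\le\sqrt{K_{ij}/D_i}$. Thus w.o.p.

$$|E(v)-\hat E(v)|\le n^{-10}\quad\text{for all }v\in[0,1]^X. \tag{6}$$

For continuous $f$, put $O_f(x)=\rho^{-1}\operatorname{osc}_{B(x,\rho)}f$. Let $\theta_\ell$ be a standard mollifier of radius $\ell\ge\rho$. Splitting a translation into steps shorter than $\rho$ gives $\|f(\cdot+y)-f\|\le C(|y|+\rho)\|O_f\|$. Consequently

$$\|f*\theta_\ell-f\|\le C\ell\|O_f\|,\qquad\|\nabla(f*\theta_\ell)\|\le C\|O_f\|. \tag{7}$$

The next lemma deals with points that are only weakly attached to the graph.

**Lemma 3** *W.o.p. there is a subset of $X$, whose elements we call anchors, with the following properties. Every point of $\mathbb T$ is within $2\rho_0$ of an anchor. Every $v\in[0,1]^X$ agrees on the anchors with a continuous $f:\mathbb T\to[0,1]$ such that*

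$$\|O_f\|^r\le\Lambda\epsilon^{-1/10}\hat E(v),\qquad\hat E(f)\le(1+\Lambda\epsilon^{7/10})\hat E(v).$$

*If $q=o(\log n)$, all but $o(n^d)$ points of $X$ are anchors.*

**Proof.** Tile $\mathbb T$ by closed blocks of side $8da/n$, each divided into cells of side $a/n$. Choose $a$ so that $\Theta:=e^{4dqa^2}=(1+o(1))\epsilon^{-1/10}$. Then $a\le C\sqrt{\log n}$, and $a$ is large if $c_0$ is small.

A block is bad if one of its cells is empty. Blocks are bad independently, each with probability at most $\varpi=Ce^{-ca^d}$. By counting connected sets of blocks, w.o.p. every component of the union of bad blocks has at most $\log^2n$ blocks. Its diameter is then below $\rho_0$.

Fill in the holes of these components, and call the maximal resulting sets *islands*. Distinct islands are at least $8da/n$ apart. Each island and its complement are connected, so its boundary is connected, by unicoherence of $\mathbb R^d$. The anchors are the sample points outside the islands.

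Any two anchors in $B(x,2\rho)$ are joined by a path in $B(x,\frac52\rho)$ that avoids the interiors of the islands: follow the segment, and detour along island boundaries. The occupied cells along this path give a chain of at most $\Lambda$ anchors, with steps of length at most $2\sqrt d\,a/n$. Each step has weight at least $1/(\Lambda\Theta)$.

On each island, project the values of $v$ onto the interval spanned by its values at the anchors within $\rho_0$ of that island. Interpolate the new values by a continuous $f$, so that $f(x)$ is a convex combination of values at sample points within $\rho_0$ of $x$. On $B(x,\rho)$, the values of $f$ lie in the interval spanned by $v$ on the anchors in $B(x,2\rho)$. The chains give

$$(\rho\, O_f(x))^r\le\Lambda\Theta\sum_{x_i,x_j\in B(x,3\rho)}\hat W_{ij}|v_i-v_j|^r .$$

Integrating in $x$ proves the first inequality.

The projection can increase the energy only on edges between different islands. Such an edge has length $l/n$ with $l\ge8da$. It passes through a point at distance at least $4da/n$ from all islands. An anchor in the cell of that point is within $(l-2da)/n$ of both endpoints, so both truncated degrees are at least $e^{-q(l-2da)^2}$. For either value of $\alpha$, the edge therefore has weight at most $e^{-16d^2qa^2}\le\Theta^{-8}$. These edges contribute at most $\Lambda\Theta^{-8}\|O_f\|^r$ to $\hat E(f)$. This proves the second inequality.

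Finally, let $q=o(\log n)$, so that $\varpi\to0$. A given location is covered or enclosed by a bad component of at most $\log^2 n$ blocks with probability at most $\sum_{j\ge1}(Cj)^d(C\varpi)^j=o(1)$. Count the sample points at such locations in cubes of side comparable to $\rho$, and truncate each count at $\Lambda$. The counts split into a bounded number of independent families. Hoeffding's inequality gives the last assertion. ∎

**A regularized problem.** For continuous $f$ let

$$e_f(x)=\frac{n^{r-d}}{2|B(0,\rho/2)|}\sum_{x_i\in B(x,\rho/2)}\ \sum_j\hat W_{ij}|f(x_i)-f(x_j)|^r,$$

except that $e_f(x)=0$ if $B(x,\rho)$ contains more than $\Lambda_1$ points. This quantity depends only on $X$ and $f$ in $B(x,\rho)$. For every configuration $e_f\le\Lambda O_f^r$, and w.o.p. $\int e_f=\hat E(f)$ for all $f$. Define

$$\mathcal F_V(f;u)=\int_V\Big(e_f+\epsilon\,O_f^r+\ell_2^{-r}|f-u|^r\Big),\qquad J_V(u)=\inf_f\mathcal F_V(f;u),\qquad\bar J_V(u)=\mathbb E\,J_V(u).$$

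We omit $V$ when $V=\mathbb T$. These functionals are convex and homogeneous of degree $r$. The infimum can be taken over a countable set, so near-minimizers can be chosen measurably. If $0\le u\le1$ we may take $0\le f\le1$.

**Lemma 4** *(i) Changing $\lambda$ by at most $\zeta$ on the $\rho$-neighborhood of $V$ multiplies $\bar J_V(u)$ by at most $1+\Lambda\zeta/\epsilon$.*

*(ii) W.o.p. $|J(u)-\bar J(u)|\le C\epsilon$ simultaneously for all $u:\mathbb T\to[0,1]$ with Lipschitz constant at most $C/\ell_1$.*

**Proof.** (i) Obtain the new process from $X$ by independent deletions and insertions, and use a near-minimizer $f$ for $X$ as a competitor. Given $X$, the probability that $e_f(x)$ changes is at most $\Lambda\zeta$. This is a union bound if $B(x,\rho)$ has at most $2\Lambda_1$ points. Otherwise half of them must be deleted, and Markov's inequality applies. The expected increase is at most $\Lambda\zeta\int_VO_f^r\le\Lambda\zeta\epsilon^{-1}\mathcal F_V(f;u)$.

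(ii) We use a standard consequence of Talagrand's convex distance inequality [23]. Let $J$ be a function of independent coordinates. Suppose that for each $\omega$ there are $c_j(\omega)\ge0$ with $\sum c_j^2\le\Sigma$ such that $J(\omega')\le J(\omega)+\sum_{j:\omega_j'\ne\omega_j}c_j(\omega)$ for all $\omega'$. Then $J$ differs from its median by more than $y$ with probability at most $4e^{-y^2/4\Sigma}$.

Take as coordinates the restrictions of $X$ to cubes $Q_j$ of side comparable to $\rho$. We may assume the infimum is attained at some $f$, by restricting it to finite sets containing $u$ and passing to the limit. Let $c_j$ be $\Lambda$ times the integral of $O_f^r$ over the $\rho$-neighborhood of $Q_j$. Since $0\le f\le1$ and $r\le d-1$,

$$c_j\le\Lambda\rho^{d-r}\le\Lambda/n,\qquad\sum_jc_j\le\Lambda\epsilon^{-1}\mathcal F(u;u)\le\Lambda\epsilon^{-1}\ell_1^{-2}.$$

So we can take $\Sigma=\Lambda\epsilon^{-97}/n$, and $|J(u)-\bar J(u)|\le2\epsilon$ except with probability $e^{-n^{3/4}}$.

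The functional $J$ is $C\ell_2^{-2}$-Lipschitz in the supremum norm on the class in question. This class has an $\epsilon\ell_2^2$-net whose size has logarithm at most $\Lambda(\epsilon\ell_1\ell_2^2)^{-d}\le n^{1/2}$. A union bound finishes the proof. ∎

Let $B=B(0,\ell_3)$. For constant $\lambda$ define

$$\sigma_n(\lambda)=|B|^{-1}\bar J_B(x\mapsto e\cdot x),\qquad|e|=1.$$

By rotation invariance this does not depend on $e$. Also $\sigma_n\le\Lambda$.

**Lemma 5** *Let $u:\mathbb T\to[0,1]$ satisfy $|\nabla u|\le C/\ell_4$ and $|\nabla^2u|\le C/\ell_4^2$. Then*

$$\Big|\bar J(u)-\int\sigma_n(\lambda)|\nabla u|^r\Big|\le\epsilon.$$

*For every configuration there is a continuous $f:\mathbb T\to[0,1]$ with $\mathcal F(f;u)\le J(u)+\epsilon$, such that $f(x)=u(x)$ whenever $u$ is constant on $B(x,2\ell_3)$.*

**Proof.** Write $B_y=B(y,\ell_3)$ and $I(u)=|B|^{-1}\int J_{B_y}(u)\,dy$. Fubini's theorem gives $I(u)\le J(u)$. Taking $f=u$ gives $J_{B_y}(u)\le\Lambda\ell_4^{-r}|B|$.

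Replacing $u$ on $B_y$ by its affine Taylor approximation changes $J_{B_y}^{1/r}$ by at most $C|B|^{1/r}\ell_3^2/(\ell_2\ell_4^2)$, by Minkowski's inequality. Then freeze $\lambda$ at $y$, using Lemma 4(i). We get

$$\Big||B|^{-1}\bar J_{B_y}(u)-\sigma_n(\lambda(y))|\nabla u(y)|^r\Big|\le\Lambda\Big(\frac{\ell_3^2}{\ell_2\ell_4^3}+\frac{\ell_3}{\epsilon\ell_4^2}\Big)\le\Lambda\epsilon^5.$$

It therefore suffices to construct $f$ with the stated local property and with $\mathcal F(f;u)\le I(u)+\Lambda\epsilon^2$.

Choose $f_y$ with values in $[0,1]$ and $\mathcal F_{B_y}(f_y;u)\le J_{B_y}(u)+\epsilon^2|B|$. Take $f_y\equiv u(y)$ if $u$ is constant on $B_y$. Let $k_y(x)$ be the integrand of $\mathcal F(f_y;u)$. Choose a probability density $\chi$ supported in $B(0,\ell_3-\rho)$, with $\chi\le(1+C\epsilon^8)/|B|$ and $|\nabla\chi|\le C/(\epsilon^8\ell_3|B|)$. Put

$$f(x)=\int\chi(x-y)f_y(x)\,dy.$$

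For $x'\in B(x,\rho)$,

$$f(x')=\int\chi(x-y)f_y(x')\,dy+\int\big(\chi(x'-y)-\chi(x-y)\big)\big(f_y(x')-u(x)\big)\,dy .$$

We have $|f_y(x')-u(x)|\le|f_y-u|(x)+\rho O_{f_y}(x)\le2\ell_2k_y(x)^{1/r}$. So the second integral has absolute value at most $C\rho\epsilon^8\bar k(x)^{1/r}$, where $\bar k(x)=|B|^{-1}\int_{B_x}k_y(x)\,dy$.

The quantity $(e_f(x)+\epsilon O_f(x)^r)^{1/r}$ is a seminorm in $f|_{B(x,\rho)}$, bounded by $\Lambda O_f(x)$. By the triangle and Jensen inequalities, the integrand of $\mathcal F(f;u)$ is at most $(1+\Lambda\epsilon^8)\bar k(x)$. Finally, $\int\bar k\le I(u)+C\epsilon^2$ and $I(u)\le\Lambda\epsilon^{-6}$. ∎

**The lower bound.** Let $\pi(x)$ be a nearest anchor to $x$, and put $\bar v=v\circ\pi$. Suppose $E(v)\le C\epsilon^{-1/10}$, and take $f$ from Lemma 3. Then $\|O_f\|^r\le\epsilon^{-1/4}$ and $|\bar v-f|\le\rho O_f$. Set

$$u_1=\bar v*\theta_{\ell_1},\qquad u=u_1*\theta_{\ell_4}.$$

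By (7), $\|u_1-f\|\le C\ell_1\|O_f\|$. So (6) and Lemmas 3 and 4(ii) give

$$\bar J(u_1)\le\mathcal F(f;u_1)+C\epsilon\le E(v)+C\epsilon^{1/2}.$$

Here the deterministic functional $\bar J$ is evaluated at the random function $u_1$.

Translating the argument of $\bar J$ is equivalent to translating $\lambda$. Since $u$ is an average of translates of $u_1$ by at most $\ell_4$, convexity and Lemma 4(i) give $\bar J(u)\le(1+\Lambda\epsilon^2)\bar J(u_1)$. Lemma 5 applies to $u$. Together with (7), this shows that w.o.p., for all such $v$,

$$\int\sigma_n(\lambda)|\nabla u|^r\le E(v)+C\epsilon^{1/2},\qquad\|\nabla u\|^r\le\Lambda\epsilon^{-1/10}\hat E(v),\qquad\|u-\bar v\|\le\epsilon^2. \tag{8}$$

**The upper bound.** Let $\phi:\mathbb T\to[0,1]$ satisfy $|\nabla\phi|\le C$ and $|\nabla^2\phi|\le C/\ell_4$. Let $v^\phi$ be the restriction to $X$ of the function $f$ that Lemma 5 gives for $\phi$. We have $\mathcal F(f;\phi)\le\Lambda$. By Lemmas 4(ii) and 5, w.o.p. for all such $\phi$,

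$$E(v^\phi)\le\int\sigma_n(\lambda)|\nabla\phi|^r+C\epsilon,\qquad\|\bar v^\phi-\phi\|\le\rho\|O_f\|+\|f-\phi\|\le\epsilon. \tag{9}$$

**The function $\sigma$.** Take a Poisson process of intensity one on the torus of side $k$, with kernel $e^{-q|x-y|^2}$. Define

$$T(k,q)=\frac{1}{2\cdot4^{r-1}k^{d-r}}\ \min_v\sum_{i<j}W_{ij}|v_i-v_j|^r,$$

where $v=0$ on the slab with first coordinate in $[0,k/4]$, and $v=1$ on the slab $[k/2,3k/4]$. The denominator is the minimum of $\int|\nabla u|^r$ under the same constraints.

Apply (8) and (9) to the corresponding slabs in $\mathbb T$, with $\lambda$ constant. In (9), use the piecewise linear profile for slabs enlarged by $3\ell_4$, mollified at scale $\ell_4$. Then $v^\phi$ meets the constraints exactly, and the minimum of $E$ is at most $\Lambda$. In (8), the function $u$ associated with a minimizer meets the constraints on slabs shrunk by $2\ell_4$. Rescaling gives, w.o.p.,

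$$\lambda^{1-r/d}\,T\big(nA\lambda^{1/d},q\lambda^{-2/d}\big)=\sigma_n(\lambda)+O(\epsilon^{1/2}). \tag{10}$$

The number $\sigma_n(\lambda)$ does not depend on $A$. Take $\lambda=1$, $n=k$ and $A\in[1,2]$. Then the medians of $T(k',q)$ for $k'\in[k,2k]$ differ by $O(k^{-1/(600d)})$. Summing over dyadic scales, they converge to a limit $\sigma(q)$, and w.o.p.

$$|T(k,q)-\sigma(q)|\le Ck^{-1/(600d)}\qquad(q_0\le q\le c_0\log k). \tag{11}$$

By (10), after decreasing $c_0$ if necessary, $\sigma_n(\lambda)=s(\lambda)+O(\epsilon^{1/2})$. We may therefore replace $\sigma_n$ by $s$ in (8) and (9), at a cost $O(\epsilon^{1/4})$.

The middle inequality of (8) gives $T(n,q)\ge\epsilon^{1/10}/\Lambda$ w.o.p. Combine this with (11) at $n=k=\max(C,e^{q/c_0})$ to obtain

$$\sigma(q)\ge e^{-Cq}. \tag{12}$$

This proves (a) and (b) on the torus, with $N^{-\gamma}=\epsilon^{1/10}$.

**Counting points.** Let $v,f,u$ be as in the lower bound. Bound $|f-u|(x_i)$ by its average over $B(x_i,\rho)$ plus the oscillations. This gives

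$$n^{-d}\sum_i|f-u|(x_i)\le\Lambda\big(\|f-u\|+\rho\|O_f\|+\rho/\ell_4\big)\le\epsilon.$$

If $q=o(\log n)$, then $v=f$ at all but $o(n^d)$ points. W.o.p. every cube in a grid of mesh comparable to $\epsilon^4$ contains its expected number of points, up to a factor $1+O(\epsilon)$. The function $u$ varies by $O(\epsilon)$ on each cube. Hence

$$n^{-d}\sum_{x_i\in H}v_i=\int_Hu\lambda+o(1)=\int_H\bar v\lambda+o(1),$$

uniformly in $v$. This is (c).

**Return to $\mathbb R^d$.** Place a neighborhood of $M$ in a large torus, and choose a positive Lipschitz $\lambda$ equal to $p$ there. Couple the torus process with a Poisson process of intensity $Np$ on $\mathbb R^d$, so that they agree in that neighborhood.

For $v$ vanishing outside $M$, the proof of (6) applies to both processes, and their truncated energies coincide. So the estimates above hold w.o.p. for the process on $\mathbb R^d$. Conditioning it to have exactly $N$ points multiplies failure probabilities by $O(\sqrt N)$. The Borel–Cantelli lemma completes the proof. ∎

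### 4.3 Theorem 4

The lower bound is (12). For the remaining claims, let $Q$ be large, let $q\in[Q,C_1Q]$ with $C_1$ fixed, and take $k=e^{Q^2}$. Powers of $\log k$ are now powers of $Q$, while the error in (11) is $e^{-cQ^2}$.

Work on the torus of side $k$ with intensity one. Let $\hat T(q)$ be $T(k,q)$ with edges truncated at length $\log^3k$. Write $d_x$ for the distance from a sample point $x$ to its nearest neighbor, and put

$$\xi_{xy}=|x-y|^2-\alpha(d_x^2+d_y^2)\ge0.$$

W.o.p. $d_x\le\log k$ and $e^{-qd_x^2}\le\hat D_x\le\Lambda e^{-qd_x^2}$ for all $x$. On the retained edges,

$$\frac{e^{-q\xi_{xy}}}{\Lambda}\le\hat W_{xy}\le e^{-q\xi_{xy}},\qquad-\Lambda\le\partial_q\log\hat W_{xy}\le-\xi_{xy}+\frac{\log\Lambda}q. \tag{13}$$

For the last inequality, note that $-\partial_q\log\hat D_x$ is the mean of $|x-y|^2$ under the probabilities $K_{xy}/\hat D_x$. Their entropy is at most $\log\Lambda$. It is also at least $q$ times the excess of this mean over $d_x^2$.

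*Heavy edges form small components.* We claim that for a small constant $\beta>0$, w.o.p. every component of the graph $\{\xi\le\beta\}$ has at most $\Lambda$ vertices.

Count its self-avoiding paths $y_0,\dots,y_j$ by the Mecke formula. We may restrict to step lengths $l_i=|y_i-y_{i-1}|\le2\log k$. If $\alpha=0$, the expected number is at most $k^d(C\beta)^j$.

If $\alpha=\frac12$, every edge of this graph at $x$ has squared length in $[d_x^2,d_x^2+2\beta]$. Thus $|l_{i+1}^2-l_i^2|\le2\beta$. For $\beta\le\frac12$, the balls $B(y_i,(l_i-1)_+/2)$, $1\le i\le j$, must also be disjoint and contain no other sample points. Their emptiness has probability $\prod_ie^{-c(l_i-1)_+^d}$. Uniformly in $l$,

$$\int_{||y|^2-l^2|\le2\beta}e^{-c(|y|-1)_+^d}\,dy\le C\beta.$$

Integrating out the steps from last to first bounds the expected number by $Ck^d(C\beta)^{j-1}$.

In both cases, w.o.p. there is no such path with $\lceil\log^2k\rceil$ steps. Each component then has diameter $O(\log^3k)$, and the claim follows.

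*Heavy edges carry little energy.* Let $v\in[0,1]^X$ be a minimizer for $\hat T(q)$. Let $xy$ be an edge with $\xi_{xy}\le\beta/2$ and $v_x>v_y$, lying in a component $\Gamma$. This component misses one of the two slabs, and by symmetry we assume it misses the slab labeled $0$.

We may then raise $v$ slightly on $\{w\in\Gamma:v_w\le v_y\}$. This shrinks the difference along every edge from that set to the rest of $\Gamma$. Minimality gives

$$\hat W_{xy}|v_x-v_y|^{r-1}\le\sum_{w\in\Gamma,\ w'\notin\Gamma}\hat W_{ww'}|v_w-v_{w'}|^{r-1},$$

with the convention $0^0=1$. The edges leaving $\Gamma$ have total weight at most $\Lambda e^{-q\beta}$, whereas $\hat W_{xy}\ge e^{-q\beta/2}/\Lambda$.

For $r=1$ this is a contradiction, so no such edge exists. For $r=2$, Cauchy–Schwarz bounds the energy of $xy$ by $\Lambda e^{-q\beta/2}$ times the energy of the edges leaving $\Gamma$. Now sum over edges and components. In both cases the edges with $\xi\le\beta/2$ carry a fraction at most $\Lambda e^{-q\beta/2}=o(1)$ of the energy.

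*Differentiation.* By (13), $\log\hat T$ is Lipschitz with constant $Q^C$. Use the minimizer at $q$ as a competitor at slightly larger values. Then (13) and the previous step give, almost everywhere on $[Q,C_1Q]$,

$$-Q^C\le(\log\hat T)'\le-\beta/4.$$

For any $q<q'$ in this interval, some realization satisfies this inequality, and also (6) and (11) at both $q$ and $q'$. Using (12), we obtain the deterministic bound

$$-Q^C(q'-q)-\zeta\le\log\sigma(q')-\log\sigma(q)\le-\frac\beta4(q'-q)+\zeta,\qquad\zeta=e^{-cQ^2}.$$

Summing over dyadic intervals shows that $\sigma$ is bounded for large $q$. On bounded ranges of $q\ge q_0$, boundedness follows from $\sigma_n\le\Lambda$ with $n$ fixed.

Interpolate $\log\sigma$ linearly on a grid of mesh comparable to $\sqrt\zeta$. The interpolant has slopes in $[-2Q^C,-\beta/8]$ and is within $CQ^C\sqrt\zeta$ of $\log\sigma$. Finally, given $q$ and $I$ as in the theorem, choose $Q$ and $C_1$ so that $[Q,C_1Q]=\{q\lambda^{-2/d}:\lambda\in I\}$. Substituting the interpolant for $\log\sigma$ in the definition of $s$ gives the required $g$. ∎

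## 5 Conclusion

The bandwidth determines which notion of cluster a Gaussian graph cut expresses. Well above the sample spacing, the cut measures a weighted boundary volume. In range (1), under the hypotheses of Theorem 1, it performs Low Density Separation in the literal sense and recovers the basins of the modes. The upper limit in (1) is necessary for the labeled problem.

We do not know whether the lower limit is necessary. Our proof needs it so that the error $N^{-\gamma}$ is smaller than every relevant weight $e^{-Cq}$. Removing it would identify the basins as the limit of seeded single linkage as well. The theorems also make no claim about the unconstrained second eigenvector, which has neither labels nor a hard balance condition to keep it from concentrating in sparse regions.
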